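\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\pauli}{\boldsymbol{\sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[A Markovian Qubit with Unbounded and Bounded Control]{Optimal Control of a Markovian Qubit with Unbounded and Bounded Unitary Control}
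\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider time-optimal heating and cooling of a qubit which obeys an arbitrary Lindblad equation and whose control Hamiltonians generate $\mathfrak{su}(2)$.
For unbounded controls we give the minimal time $T_\infty$ in closed form.
The optimal path is piecewise rational, and the time along it is a sum of logarithms involving the roots of a polynomial of degree at most five.
For controls of amplitude $\Omega\to\infty$ we prove that the minimal time to any reachable state of different purity is $T_\infty+D/\Omega+o(1/\Omega)$, where $D$ is given by weighted distances on the sphere.
For generic generators, three independent controls and large $\Omega$, every optimal solution follows the closed-form path exactly, apart from an initial and a final arc with saturated controls.
Finally, if three controls are bounded in the Euclidean norm and only the initial and final purities are prescribed, then passing a corner of the path costs an additional time asymptotic to $c\,\Omega^{-6}$, and we compute $c$.
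\end{abstract}

\maketitle

\section{Introduction}

Resetting a qubit before a computation and saturating a spin in magnetic resonance both require changing the purity of a two-level system.
Coherent controls cannot do this by themselves.
They can only turn the state so that the environment acts on it as efficiently as possible.
Here we determine how long this takes for arbitrary Markovian dissipation, first for unbounded controls and then for controls of large but finite amplitude.

For unbounded controls the problem reduces to one for the length of the Bloch vector.
It was studied in this form, largely numerically, in~\cite{RBR12,RBR16,Cla19}.
The most complete solution is due to Malvetti~\cite{Mal24a}, who parametrized the optimal path analytically for general Lindblad generators.
In that work the time along the path is still found by numerical integration, and it is suggested that no analytical expression exists in general.
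Explicit times are known for the Bloch equations and for unital systems~\cite{Muk13,Dia20}, and for systems with one Lindblad term~\cite{Mal24b}.

Bounded controls are left open in~\cite{Mal24a}.
They have been studied for the Bloch equations~\cite{BCS09,Lap10,BC19} and numerically for more general planar systems~\cite{Cla19}.
Closest to our work is that of Wei{\ss}, Wimberger and Gu\'ery-Odelin~\cite{WWG26}.
For the Bloch equations with strong dephasing and a thermal initial state, they obtain a bang--singular--bang solution and the first-order correction to the minimal time in the inverse amplitude.
The different setting of a single unbounded coherent control is treated in~\cite{LPZ24,ALP26}.

We improve the solution of~\cite{Mal24a} in both respects.
Theorem~\ref{thm:closed} removes the numerical integration for every Lindblad generator.
Theorem~\ref{thm:bounded} gives the first-order effect of a large amplitude bound for every generator, every generating family of control Hamiltonians, and every compact convex control set with the origin in its interior.
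No symmetry is assumed, so the problem does not reduce to a planar one.
Under a regularity condition, which is generic for three controls, Theorem~\ref{thm:regular} shows that for large amplitudes the closed-form path is an exact part of every optimal solution.
In non-generic systems the path can have a corner at which the controls diverge, and it is noted in~\cite{Mal24a} that this divergence can be cut off with a small error.
Theorem~\ref{thm:corner} finds the smallest possible error, to leading order, for three controls with a Euclidean bound.
We do not treat small amplitudes or transfers between states of equal purity.

\subsection*{Outline}

Section~\ref{sec:systems} defines the control tasks and the loss function on which our estimates are based.
Section~\ref{sec:unbounded} solves the problem for unbounded controls, and Section~\ref{sec:bounded} treats bounded controls in general.
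Regular problems and corners are the subject of Sections~\ref{sec:regular} and~\ref{sec:corners}.
Three technical arguments are collected in Appendix~\ref{app}.

\section{Control systems} \label{sec:systems}

\subsection{Bloch ball and Lindblad equation}

We write density matrices as $\rho=\frac12(\id+x\cdot\pauli)$, where $\pauli$ is the vector of Pauli matrices.
Thus our Bloch ball has radius one.
The state evolves according to the Lindblad equation
\[
\dot\rho=-\iu[H_0+H_c(t),\rho]+\sum_l\big(V_l\rho V_l^*-\tfrac12\{V_l^*V_l,\rho\}\big).
\]
After modifying $H_0$ we may assume that $V_l=v_l\cdot\pauli$ with $v_l\in\mathbb C^3$.
With $H_0=\frac12h\cdot\pauli$ and $H_c=\frac12u\cdot\pauli$ one obtains the \emph{full control system}, cf.~\cite{RBR16},
\begin{equation} \label{eq:full} \tag{$\mathsf F$}
\dot x=b-Ax+(h+u)\times x,\qquad u(t)\in W.
\end{equation}
Here $b=2\iu\sum_lv_l\times\overline{v_l}$, and $A=2(\tr(\Gamma)\id-\operatorname{Re}\Gamma)$ with $\Gamma=\sum_lv_lv_l^*$ is real symmetric.
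The control $u$ is locally integrable and $W\subseteq\R^3$ is the subspace spanned by the control Hamiltonians.
As in~\cite{Mal24a} we assume that these generate $\mathfrak{su}(2)$, which means that $\dim W\geq2$.

Invariance of the Bloch ball gives $|b\cdot n|\leq n\cdot An$ for all unit vectors $n$.
Hence $A$ is positive semi-definite.
Expanding this inequality around a null vector of $A$ shows that $A$ is positive definite unless $b=0$.
We exclude the case $A=0$ of a closed system.

\subsection{Reduced control system}

Write $x=sn$ with $n\in S^2$ and a signed radius $s\neq0$, and let $\Pi_n$ be the orthogonal projection onto $n^\perp$.
Then~\eqref{eq:full} becomes $\dot s=f(s,n)$ and $\dot n=u\times n+Y(s,n)$, where
\[
f(s,n)=b\cdot n-s\,n\cdot An,\qquad Y(s,n)=\Pi_n(b/s-An)+h\times n.
\]
For $s\in\R$ we define the \emph{optimal derivative} and the set of \emph{optimal directions} by
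\[
m(s)=\max_{n\in S^2}f(s,n),\qquad M_s=\{n\in S^2:f(s,n)=m(s)\}.
\]
In the notation of~\cite{Mal24a} we have $m(2\lambda-1)=2\mu(\lambda)$.
The function $m$ is Lipschitz and non-increasing, it is positive for $s<0$, and it satisfies $m(0)=|b|$ and $m(1)\leq0$.
Let $s^\star\in[0,1]$ be its smallest root.

\subsection{Control tasks}

Fix an initial state $x_0$ and a target $x_1$ in the Bloch ball with $|x_0|\neq|x_1|$.
We speak of \emph{cooling} if $|x_1|>|x_0|$ and of \emph{heating} otherwise.
Throughout, upper signs refer to cooling and lower signs to heating, and we set $s=\pm|x|$.
Writing $x_i=s_in_i$, we have $s_0<s_1$ in both cases, and we put $J=[s_0,s_1]$.
We always assume that
\[
s_1<s^\star.
\]
Since $\dot s\leq m(s)$, the target cannot be reached otherwise.

Let $K\subset W$ be compact and convex with $0$ in its interior.
Interior and boundary are always taken relative to $W$.
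We denote by $T_\Omega$ the minimal time needed to steer $x_0$ to $x_1$ with controls $u(t)\in\Omega K$.
The minimal time from the sphere of radius $|x_0|$ to the sphere of radius $|x_1|$ is denoted by $\hat T_\Omega$.
By Filippov's theorem~\cite[Ch.~10]{AS04} both are attained whenever they are finite.
For $s<s^\star$ define
\[
\Phi(s)=\int_{s_0}^s\frac{ds'}{m(s')},\qquad T_\infty=\Phi(s_1),\qquad w(s,n)=1-\frac{f(s,n)}{m(s)}\geq0.
\]
We call $\int w\,dt$ the \emph{loss} of a solution.
For the Bloch equations the integrand $w$ appears in~\cite{WWG26}.

\begin{lemma} \label{lemma:loss}
Every solution of~\eqref{eq:full} with $s(0)<s^\star$ satisfies $s(t)<s^\star$ and
\[
t=\Phi(s(t))-\Phi(s(0))+\int_0^tw\,dt'\qquad\text{for all }t\geq0.
\]
\end{lemma}

\begin{proof}
If $b=0$, then $x$ never vanishes.
If $b\neq0$, its zero set has measure zero, since almost everywhere on this set both $\dot x=0$ and $\dot x=b$.
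Hence $\dot s=f\leq m(s)$ almost everywhere.
As $m$ is Lipschitz, the root $s^\star$ is never reached.
Now integrate $\frac{d}{dt}\Phi(s)=1-w$.
\end{proof}

Thus, between given endpoints, minimizing the time is the same as minimizing the loss, and $T_\infty\leq\hat T_\Omega\leq T_\Omega$.
Theorem~\ref{thm:bounded} will confirm that $T_\infty$ is the infimum of the transfer times for unbounded controls.
Note also that a transfer from $s_0$ to $s_1$ with loss $O(1/\Omega)$ satisfies
\begin{equation} \label{eq:clock}
s(t)=\Phi^{-1}(t)+O(1/\Omega),
\end{equation}
and that $w$ is Lipschitz on a neighborhood of $J\times S^2$.
The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $\Omega$.

\section{Unbounded controls} \label{sec:unbounded}

The goal of this section is to compute $m$, $M_s$ and $\Phi$.
As parameter we use the Lagrange multiplier $z$ of the constraint $|x|=|s|$.
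This description of the optimal states is known, see~\cite{RBR16,Dia20}, and the proof of Proposition~\ref{prop:param} is the usual argument for the trust region problem~\cite{MS83}.
A differential equation for the multiplier is given in~\cite[Eq.~(8)]{Dia20}, where it is solved for the Bloch equations.
The new point is its integration in general.

\subsection{Parametrization}

Decompose $b=b_1+\dots+b_k$ into non-zero eigenvectors of $A$ with distinct eigenvalues $a_1,\dots,a_k$, so that $0\leq k\leq3$.
Define the rational functions
\[
X(z)=\frac12\sum_{i=1}^k\frac{b_i}{a_i-z},\quad
p(z)=\frac14\sum_{i=1}^k\frac{|b_i|^2}{(a_i-z)^2},\quad
E(z)=\frac14\sum_{i=1}^k|b_i|^2\frac{a_i-2z}{(a_i-z)^2}.
\]
They satisfy $(A-z)X=b/2$, $p=|X|^2$ and $E=\frac12b\cdot X-zp$.

Let $a>0$ be the smallest eigenvalue of $A$ for cooling and the largest one for heating, and let $P$ be the orthogonal projection onto its eigenspace.
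If $b\neq0$, then $|X(z)|$ increases strictly from $0$ to some $r_c\in(0,\infty]$ as $z$ moves from $\mp\infty$ to $a$.
If $b=0$ we put $r_c=0$.
In both cases $r_c$ is finite if and only if $Pb=0$, and then we set $x_c=X(a)$.
We also write $s_c=\pm r_c$.
For $0<|s|<r_c$ let $z(s)$ be the solution of $p(z)=s^2$ between $\mp\infty$ and $a$, and for $|s|\geq r_c$ let $z(s)=a$.

\begin{proposition} \label{prop:param}
Let $\pm s>0$ and $z=z(s)$. Then for all $x=sn$ with $n\in S^2$ we have
\begin{equation} \label{eq:gap}
|s|\,(m(s)-f(s,n))=\pm(x-X(z))\cdot(A-z)(x-X(z)).
\end{equation}
Moreover the following holds.
\begin{enumerate}[(i)]
\item If $|s|\leq r_c$, then $sm(s)=E(z)$ and $M_s=\{X(z)/s\}$.
\item If $|s|\geq r_c$, then $sm(s)=\frac12b\cdot x_c-as^2$ and
\[
M_s=\{(x_c+y)/s:\ y\in\ran P,\ |y|^2=s^2-r_c^2\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For all $x\in\R^3$ and all real $z\notin\{a_1,\dots,a_k\}$, completing the square gives
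\begin{equation} \label{eq:square}
b\cdot x-x\cdot Ax=E(z)-z(|x|^2-p(z))-(x-X(z))\cdot(A-z)(x-X(z)).
\end{equation}
The left-hand side equals $sf(s,n)$.
So maximizing $f(s,\cdot)$ amounts to minimizing the right-hand side of~\eqref{eq:gap} on the sphere $|x|=|s|$.
If $|s|<r_c$, the matrix $\pm(A-z)$ is positive definite and $X(z)$ lies on this sphere.
If $|s|\geq r_c$, the matrix is positive semi-definite with kernel $\ran P$, and $x_c\perp\ran P$.
In both cases the minimum is zero and is attained exactly at the stated points.
\end{proof}

An \emph{optimal path} is a continuous map $\gamma:J\to S^2$ with $\gamma(s)\in M_s$ for all $s$.
We call the problem \emph{split} if $P$ has rank one and $|s|>r_c$ on all of $J$.

\begin{corollary} \label{coro:paths}
The set $M_s$ depends continuously on $s\in J$ in the Hausdorff metric.
A split problem has exactly two optimal paths, which are smooth and differ at every $s$.
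Otherwise any point of $M_{s_0}$ is joined to any point of $M_{s_1}$ by an optimal path which is $\frac12$-H\"older, has finite length, and is smooth on $J\setminus\{s_c\}$.
Each of these paths satisfies, for $s\in J\setminus\{0\}$ and $n\in S^2$,
\begin{equation} \label{eq:bounds}
w(s,n)\leq C|n-\gamma(s)|^2,\qquad |Y(s,n)|\leq C\Big(1+\frac{|n-\gamma(s)|}{|s|}\Big).
\end{equation}
\end{corollary}

\begin{proof}
For $0<|s|\leq r_c$ we must take $\gamma(s)=X(z(s))/s$, which is smooth since $p'\neq0$ there.
If $b\neq0$, put $\tau=-1/z$ and $N(\tau)=\frac12(\id+\tau A)^{-1}b$.
Near $s=0$ we then have $s=\tau|N(\tau)|$ and $\gamma=N/|N|$.
So $\gamma$ is smooth at $0$, with $\gamma(0)=b/|b|$ the only element of $M_0$.

For $|s|\geq r_c$ we have $s\gamma(s)=x_c+\sqrt{s^2-r_c^2}\,e(s)$ with a unit vector $e(s)\in\ran P$.
In a split problem $e$ is constant and has two possible values.
If $s_c\in J$, at most one endpoint constrains $e$, and we take $e$ constant.
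In the remaining case the unit sphere of $\ran P$ is connected and we interpolate smoothly.
These formulas give the regularity of $\gamma$ and the continuity of $M_s$.

The first bound holds because $\gamma(s)$ maximizes the smooth function $f(s,\cdot)$.
The second is clear for $s$ away from $0$, and near $0$ it follows from $|\Pi_nb|\leq C|n-\gamma(0)|\leq C(|n-\gamma(s)|+|s|)$.
\end{proof}

\subsection{Optimal solution}

If $b\neq0$, then $q(z)=E(z)\prod_i(a_i-z)^2$ is a polynomial of degree $2k-1\leq5$.
Let $z_1,\dots,z_{2k-1}$ be its complex roots, repeated according to multiplicity.
They are non-zero since $E(0)>0$.

\begin{theorem} \label{thm:closed}
For every Lindblad generator, $T_\infty=\int_Jds/m(s)$ and the optimal controls are given by the following formulas, valid for $s<s^\star$.
\begin{enumerate}[(i)]
\item If $0<|s|\leq r_c$ and $z=z(s)$, then, with the principal branch of the logarithm,
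\begin{equation} \label{eq:time}
\int_0^s\frac{ds'}{m(s')}=\sum_{i=1}^k\frac{\log(\pm(a_i-z))}{a_i}-\sum_{j=1}^{2k-1}\frac{\log(\pm(z_j-z))}{2z_j}.
\end{equation}
The optimal state $x=X(z)$ has velocity $\dot x=2E(z)X'(z)/p'(z)$.
\item For $|s|\geq r_c$ an antiderivative of $1/m$ is $-\frac1{2a}\log|b\cdot x_c-2as^2|$.
For a fixed unit vector $e\in\ran P$ and $\eta>0$, the optimal state $x=x_c+\eta e$ has velocity $\dot x=(E(a)/\eta-a\eta)e$.
\item In both cases the vectors $u\in\R^3$ which produce this motion are
\begin{equation} \label{eq:control}
u=\frac{x\times(\dot x-b/2)}{|x|^2}-h+\vartheta x,\qquad\vartheta\in\R.
\end{equation}
If $\dim W=2$ and $x\notin W$, exactly one of them lies in $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating term by term gives the key identity $E'(z)=-zp'(z)$.
Since $s^2=p$ and $sm=E$, it follows that
\[
\frac{ds}{m(s)}=\frac{p'(z)}{2E(z)}\,dz=-\frac1{2z}\frac{E'(z)}{E(z)}\,dz,
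\qquad
\frac{E'(z)}{E(z)}=\sum_j\frac1{z-z_j}-\sum_i\frac2{z-a_i}.
\]
As $E'(0)=0$, we have $\sum_j1/z_j=\sum_i2/a_i$.
Using this relation and $\frac1z\big(\frac1{z-\zeta}+\frac1\zeta\big)=\frac1{\zeta(z-\zeta)}$ we find
\[
\frac{ds}{m(s)}=\Big(\sum_i\frac1{a_i(z-a_i)}-\sum_j\frac1{2z_j(z-z_j)}\Big)dz.
\]
Between $\mp\infty$ and $z(s)$ the function $E=sm$ is finite and non-zero.
Hence no argument of a logarithm in~\eqref{eq:time} meets $(-\infty,0]$, and both sides of~\eqref{eq:time} have the same derivative.
By the relation between the $z_j$ and the $a_i$, both sides tend to $0$ as $z\to\mp\infty$.
Together with $\dot z=2E/p'$ this proves (i).

Part (ii) follows from Proposition~\ref{prop:param}~(ii) and $\eta\dot\eta=sm(s)=E(a)-a\eta^2$.
For (iii), the vector $\dot x-b+Ax$ is orthogonal to $x$ because $\dot s=f$.
So~\eqref{eq:full} holds if and only if $h+u$ equals $x\times(\dot x-b+Ax)/|x|^2$ up to a multiple of $x$.
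It remains to insert $Ax=b/2+z(s)x$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:closed} gives time, state and control as elementary functions of one parameter. We do not claim that the parameter is an elementary function of time.
For $b\neq0$ the cooling limit can also be read off from Proposition~\ref{prop:param}.
If $q$ has a real root $z^\star$ below the smallest eigenvalue $a$, then $s^\star=|X(z^\star)|$, and otherwise $s^\star=\sqrt{b\cdot x_c/(2a)}$.
\end{remark}

\begin{example}
In general the roots $z_j$ cannot be expressed by radicals.
The data $A=\diag(2,3,4)$ and $b=(1,1,1)$ come from a Lindblad generator, since $4\Gamma$ has diagonal $(5,3,1)$ and off-diagonal entries $\pm\iu$, and is therefore positive definite.
Here $-4q(3+y)=6y^5+9y^4-4y^3+2y+3$.
This polynomial is irreducible modulo $5$, and modulo $17$ its irreducible factors are $y+2$, $y+8$ and $6y^3+2y-3$.
So its Galois group contains a $5$-cycle and a $3$-cycle and is not solvable.
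\end{example}

\section{Bounded controls} \label{sec:bounded}

We now require $u(t)\in\Omega K$.
Rotating the state onto an optimal path then takes a time of order $1/\Omega$, during which the radius barely changes.
We first quantify the cost of such rotations and then show that nothing else contributes at this order.

\subsection{Pulses}

A \emph{pulse} of duration $L$ is a solution $\nu:[0,L]\to S^2$ of $\nu'=v\times\nu$ with measurable $v(\theta)\in K$.
Its \emph{cost} at $s\in J\setminus\{0\}$ is $\int_0^Lw(s,\nu(\theta))\,d\theta$.
Let $d_s(n,n')$ be the infimum of the costs of all pulses from $n$ to $n'$, and put $d_0=0$.
If $K$ is the unit ball of $\R^3$, then $d_s$ is the distance on $S^2$ with length element $w(s,n)|dn|$.
Weighted distances of this kind are familiar from the theory of phase transitions~\cite{Mod87}.

In general $d_s$ need not be symmetric, but it satisfies the triangle inequality.
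By Lemma~\ref{lemma:rot} any two points are joined by a pulse of duration at most $C|n-n'|^{1/2}$, and hence
\begin{equation} \label{eq:holder}
d_s(n,n')\leq C|n-n'|^{1/2}.
\end{equation}
To \emph{apply} a pulse means to use the control $u(t)=\Omega v(\Omega t)$ in~\eqref{eq:full}.

\begin{lemma} \label{lemma:pulse}
Let $\bar s\in J\setminus\{0\}$, let $x$ be a solution obtained by applying a pulse $\nu$, and assume that $x(t)=\bar s\nu(\Omega t)+O(1/\Omega)$ at one time.
Then the same holds throughout the pulse, and the loss of $x$ is $1/\Omega$ times the cost of $\nu$ at $\bar s$, up to $O(\Omega^{-2})$.
The estimates are uniform as long as the duration and $1/|\bar s|$ are bounded.
\end{lemma}

\begin{proof}
The difference $\zeta(t)=x(t)-\bar s\nu(\Omega t)$ satisfies $\dot\zeta=u\times\zeta+O(1+|\zeta|)$, and the first term does not change $|\zeta|$.
The time interval has length $O(1/\Omega)$, so $\zeta=O(1/\Omega)$ on all of it.
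The claim on the loss follows since $w$ is Lipschitz.
\end{proof}

The controls~\eqref{eq:control} diverge at $x_c$, and for $\dim W=2$ they may not be available when $x\in W$.
The next lemma, proved in Appendix~\ref{app:track}, shows that neither obstacle matters at first order.

\begin{lemma} \label{lemma:track}
Let $\gamma$ be one of the paths of Corollary~\ref{coro:paths} and let $s_0\leq\alpha<\beta\leq s_1$.
Let $y=\alpha\gamma(\alpha)+O(1/\Omega)$ and $y'=\beta\gamma(\beta)+O(1/\Omega)$, with $y=0$ if $\alpha=0$ and $y'=0$ if $\beta=0$.
Then for large $\Omega$ there is a solution from $y$ to $y'$ with controls in $\Omega K$ and loss $O(\Omega^{-6/5})$.
\end{lemma}

\subsection{Minimal time}

Define
\begin{equation} \label{eq:D}
D=\inf\big\{d_{s_0}(n_0,\gamma(s_0))+d_s(\gamma(s),\tilde\gamma(s))+d_{s_1}(\tilde\gamma(s_1),n_1)\big\},
\end{equation}
where the infimum runs over all $s\in J$ and all optimal paths $\gamma,\tilde\gamma$.
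The middle term allows a change between the two paths of a split problem.
For all other problems Corollary~\ref{coro:paths} gives
\[
D=d_{s_0}(n_0,M_{s_0})+d_{s_1}(M_{s_1},n_1).
\]

\begin{theorem} \label{thm:bounded}
Let the Lindblad generator be arbitrary, let $\dim W\geq2$, and let $K$ be a compact convex neighborhood of $0$ in $W$.
For all states $x_0,x_1$ with $s_0<s_1<s^\star$ we have
\[
T_\Omega=T_\infty+\frac D\Omega+o\Big(\frac1\Omega\Big)\qquad\text{as }\Omega\to\infty.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\epsilon>0$.
Choose $\gamma,\tilde\gamma,s$ and a pulse for each term in~\eqref{eq:D} such that the total cost is less than $D+\epsilon$.
We may assume that the paths are those of Corollary~\ref{coro:paths}, and that $\gamma=\tilde\gamma$ unless the problem is split.
If $\gamma=\tilde\gamma$ we omit the middle pulse.
Otherwise we may assume that $s_0<s<s_1$, because the middle term is upper semicontinuous in $s$ by~\eqref{eq:holder}.
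We also omit the pulse at an endpoint with $s_i=0$.

Apply the first pulse starting at $x_0$, the second starting at $s\gamma(s)$, and the third so that it ends at $x_1$.
By Lemma~\ref{lemma:pulse} these arcs have total loss at most $(D+\epsilon)/\Omega+O(\Omega^{-2})$, and their remaining ends can be joined by Lemma~\ref{lemma:track}.
Lemma~\ref{lemma:loss} gives $T_\Omega-T_\infty\leq(D+\epsilon)/\Omega+O(\Omega^{-6/5})$.

\emph{Lower bound.}
For large $\Omega$ an optimal solution exists and has loss at most $(D+1)/\Omega$, so it satisfies~\eqref{eq:clock}.
Let $\epsilon>0$ be small.
By compactness and the continuity of $M_s$ there is $\eta>0$ such that $s\in J$ and $w(s,n)\leq2\eta$ imply $\operatorname{dist}(n,M_s)\leq\epsilon$.
Call a time \emph{good} if $x\neq0$ and $w\leq\eta$ at that time.
With $L=2(D+1)/\eta$, every subinterval of $[0,T_\Omega]$ of length $L/\Omega$ contains a good time.

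Choose good times $t_0\leq L/\Omega$ and $t_1\geq T_\Omega-L/\Omega$.
For large $\Omega$ there are $\nu_i\in M_{s_i}$ with $|n(t_i)-\nu_i|\leq\epsilon$.
On $[0,t_0]$ the control applies a pulse of duration at most $L$.
Hence Lemma~\ref{lemma:pulse} and~\eqref{eq:holder} give
\[
\Omega\int_0^{t_0}w\,dt\geq d_{s_0}(n_0,\nu_0)-C\sqrt\epsilon-o(1),
\]
with $C$ independent of $\epsilon$. For $s_0=0$ this inequality is trivial.
In the same way $[t_1,T_\Omega]$ contributes at least $d_{s_1}(\nu_1,n_1)-C\sqrt\epsilon-o(1)$.
If one optimal path joins $\nu_0$ to $\nu_1$, the two distances add up to at least $D$.

Otherwise the problem is split, with $\nu_0=\gamma(s_0)$ and $\nu_1=\tilde\gamma(s_1)$ for the two different paths.
Choose an increasing sequence of good times from $t_0$ to $t_1$ with gaps at most $2L/\Omega$.
Let $\bar s(t)$ be the point of $J$ nearest to $s(t)$.
At each good time, $n(t)$ is within $\epsilon$ of exactly one of $\gamma(\bar s(t))$ and $\tilde\gamma(\bar s(t))$.
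So there are consecutive members $t'<t''$ of the sequence such that the first alternative holds at $t'$ and the second at $t''$.
Put $s=\bar s(t')$.
By Lemma~\ref{lemma:pulse} and~\eqref{eq:holder} the interval $[t',t'']$ contributes at least $d_s(\gamma(s),\tilde\gamma(s))-C\sqrt\epsilon-o(1)$.

In both cases $\Omega(T_\Omega-T_\infty)\geq D-C\sqrt\epsilon-o(1)$, and we let $\epsilon\to0$.
\end{proof}

\begin{example}
Consider the Bloch equations with $b\neq0$, and let $K$ be the unit disk orthogonal to the symmetry axis.
Then $w$ depends only on $s$ and the polar angle $\theta$.
A pulse changes $\theta$ at speed at most one, and this speed is attained along meridians.
So each of the two terms of $D$ is the integral of $w$ over the polar angles between $n_i$ and $M_{s_i}$.
This recovers~\cite[Eqs.~(13), (14)]{WWG26}.
\end{example}

\section{Regular problems} \label{sec:regular}

When neither of the two obstacles mentioned before Lemma~\ref{lemma:track} occurs, we can describe the optimal solutions themselves.

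\begin{definition}
The problem is \emph{regular} if $|s|<r_c$ on $J$ and if the optimal path $\gamma$, which is then unique, satisfies $W+\R\gamma(s)=\R^3$ for all $s\in J$.
\end{definition}

If $A$ has simple spectrum and none of its eigenvectors is orthogonal to $b$, then $r_c=\infty$.
So for $W=\R^3$ and an open dense set of generators, all heating and cooling problems are regular.
Part (i) of the next result is an exact turnpike property, cf.~\cite{FB17}.

\begin{theorem} \label{thm:regular}
For a regular problem there is a constant $C$ such that the following holds for all $\Omega\geq C$.
For every time-optimal solution from $x_0$ to $x_1$ there are times $t_0\in[0,C/\Omega]$ and $t_1\in[T_\Omega-C/\Omega,T_\Omega]$ such that
\begin{enumerate}[(i)]
\item on $[t_0,t_1]$ the state moves along $X$ exactly as in Theorem~\ref{thm:closed}~(i),
\item almost everywhere outside $[t_0,t_1]$ the control lies on the boundary of $\Omega K$.
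\end{enumerate}
Moreover $|T_\Omega-T_\infty-D/\Omega|\leq C/\Omega^2$.
\end{theorem}

Regularity persists if $J$ is slightly enlarged at its non-zero endpoints, and we use this tacitly.
We say that $x=sn$ is \emph{on the path} if $x=s\gamma(s)$, and we put $\delta=|n-\gamma(s)|$.
By~\eqref{eq:gap},
\begin{equation} \label{eq:quad}
w(s,n)=(n-\gamma(s))\cdot Q_s(n-\gamma(s)),\qquad Q_s=\frac{s(A-z(s))}{m(s)}.
\end{equation}
The matrix $Q_s$ is positive definite and tends to $\frac12\id$ as $s\to0$.
Hence $c\delta^2\leq w\leq C\delta^2$.
The minimum $\gamma(s)$ of $w(s,\cdot)$ is uniformly non-degenerate, so there is no other critical point with $\delta\leq c$.

\begin{lemma} \label{lemma:capture}
In a regular problem the path can be followed with zero loss by a control in $W$ which is bounded independently of $\Omega$.
For large $\Omega$, every state with $s$ near $J$ and bounded away from $0$ can be steered onto the path, forward or backward in time, with controls in $\Omega K$, in time $O(\delta/\Omega)$ and with loss $O(\delta^3/\Omega)$.
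\end{lemma}

\begin{proof}
For $\delta$ below some $\delta_0>0$, the map $u\mapsto u\times n$ sends $W$ onto $n^\perp$ and has a uniformly bounded right inverse.
Following the path requires $u\times\gamma=m\gamma'-Y(s,\gamma)$, and this is bounded by Corollary~\ref{coro:paths}.
For $0<\delta<\delta_0$ use the feedback with $u\times n=c\,\Omega\,\Pi_n\gamma(s)/|\Pi_n\gamma(s)|$, or its negative when going backward in time.
Both are admissible for small $c$.
The angle between $n$ and $\gamma(s)$ then decreases at a rate of at least $c\,\Omega-C$, which gives the claim.
For $\delta\geq\delta_0$ first apply a pulse of bounded duration connecting $n$ and $\gamma(s)$.
By Lemma~\ref{lemma:pulse} it reduces $\delta$ to $O(1/\Omega)$, with time and loss $O(1/\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $x$ be optimal and $T=T_\Omega$.
By Theorem~\ref{thm:bounded} its loss is $O(1/\Omega)$, so~\eqref{eq:clock} holds.

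\emph{The middle arc.}
Assume first that $s_0s_1\neq0$, and let $\mathcal E(t)=\int_t^{T-t}w\,dt'$ for $t\leq T/4$.
By Lemma~\ref{lemma:capture} we can also go from $x(t)$ to $x(T-t)$ by steering onto the path, following it, and leaving it again.
Optimality therefore gives
\[
\Omega\,\mathcal E(t)\leq C\big(\delta(t)^3+\delta(T-t)^3\big)\leq C(-\mathcal E'(t))^{3/2}.
\]
Hence $\frac d{dt}(\Omega\mathcal E)^{1/3}\leq-c\,\Omega$ as long as $\mathcal E>0$.
Since $\Omega\mathcal E(0)\leq C$, the function $\mathcal E$ vanishes after a time $O(1/\Omega)$.
If $s_0=0$ or $s_1=0$, the corresponding endpoint is already on the path, and the same argument applies with the integral taken over $[0,T-t]$ or $[t,T]$.

Let $[t_0,t_1]$ be the largest interval containing $T/2$ on which $x$ is on the path. Then (i) holds, with $t_0=0$ if $s_0=0$ and $t_1=T$ if $s_1=0$.
The state is not on the path at any time $t\notin[t_0,t_1]$.
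Otherwise the path would connect $x(t)$ and $x(T/2)$ with zero loss, and optimality would force $w=0$ between these times.

\emph{Saturation.}
We may replace the control on $[t_0,t_1]$ by the one from Lemma~\ref{lemma:capture}, which gives the same trajectory and lies in the interior of $\Omega K$.
The maximum principle~\cite[Ch.~12]{AS04} provides a nowhere vanishing solution of $\dot\psi=A\psi+(h+u)\times\psi$ with the following properties.
Almost everywhere, $u(t)$ maximizes $u\cdot(x\times\psi)$ over $\Omega K$, and $\psi\cdot\dot x$ equals a non-negative constant.
In particular $x\times\psi\perp W$ at almost all times at which the control is interior.

On $[t_0,t_1]$ regularity now gives $x\times\psi=0$.
So $\psi$ is a non-zero multiple of $n$ there, and we may normalize it so that $\psi\cdot\dot x=1$ and $\psi=n/m(s)$.
Suppose that $t_0>0$ and put $\chi=\psi-n/m(s)$.
On $[0,t_0]$ we have $\dot\chi=u\times\chi+O(1)$ and $\chi(t_0)=0$, and hence $\chi=O(1/\Omega)$.
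It follows that
\[
w=\chi\cdot\dot x=u\cdot(x\times\psi)+O(1/\Omega).
\]
Assume that the control is interior on a subset of $[0,t_0)$ of positive measure.
Almost everywhere on this set $x\times\psi\perp W$, so $w=O(1/\Omega)$ and $\delta$ is small.
Then $W+\R x=\R^3$, and so $x\times\psi=0$, that is, $\psi=\kappa x$ with $\kappa\neq0$.
The derivative of $x\times\psi$ vanishes almost everywhere on its zero set, which gives
\[
0=(b-Ax)\times\psi+x\times A\psi=\kappa\,(b-2Ax)\times x.
\]
This says that $n$ is a critical point of $w(s,\cdot)$.
As $\delta$ is small, the state is on the path, which is impossible before $t_0$.
The interval $[t_1,T]$ is treated in the same way, and (ii) follows.

\emph{The remainder.}
Put $F(\Omega)=\Omega(T_\Omega-T_\infty)$ and take an optimal solution for a second large amplitude $\Omega'$.
By (i) and Lemma~\ref{lemma:pulse} its outer arcs apply pulses of bounded duration and total cost $F(\Omega')+O(1/\Omega')$.
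These pulses lead from $n_0$ to $\gamma(s_0)+O(1/\Omega')$ and from $\gamma(s_1)+O(1/\Omega')$ to $n_1$, with no pulse at an endpoint where $s_i=0$.
Apply them with amplitude $\Omega$, starting at $x_0$ and ending at $x_1$ respectively, and join the resulting arcs by Lemma~\ref{lemma:capture}.
This shows that
\[
F(\Omega)\leq F(\Omega')+C/\Omega+C/\Omega'
\]
for all large $\Omega$ and $\Omega'$.
By Theorem~\ref{thm:bounded}, $F$ tends to $D$.
Letting each of the two amplitudes in turn tend to infinity yields $|F(\Omega)-D|\leq C/\Omega$.
\end{proof}

\section{Corners} \label{sec:corners}

If $s_0<s_c<s_1$, the optimal trajectory has a corner at $x_c$ and the control~\eqref{eq:control} diverges there.
For the Bloch equations it is known that the corner is bypassed by a saturated arc called a bridge, see~\cite{Lap10,BC19}.
We now compute the time lost at the corner for every generator which has one.
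To separate this effect from the initial and final rotations, we consider the time $\hat T_\Omega$ between two purities.

\begin{theorem} \label{thm:corner}
Let $K$ be the Euclidean unit ball of $\R^3$.
\begin{enumerate}[(i)]
\item If $s_c\notin J$, then $\hat T_\Omega=T_\infty$ for all large $\Omega$.
\item If $s_0<s_c<s_1$, then as $\Omega\to\infty$,
\[
\hat T_\Omega=T_\infty+\Big(\frac{64}{10935}\,\frac{m(s_c)^4}{\Lambda\,r_c^2}+o(1)\Big)\frac1{\Omega^6},
\qquad
\Lambda=\frac14\sum_{i=1}^k\frac{|b_i|^2}{|a_i-a|^3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), Corollary~\ref{coro:paths} gives a smooth optimal path with $m\gamma'-Y(s,\gamma)$ bounded.
It can be followed with bounded controls and zero loss.
For (ii) we write $m_c=m(s_c)$, $\sigma=s^2-r_c^2$ and $y=Px$.

\emph{The loss near the corner.}
Let $B(x)=\pm(x-x_c)\cdot(A-a)(x-x_c)$, and note that $B(x)=B(x-y)$.
Let $\varphi(\sigma)$ be the minimum of $B(\xi)$ over all $\xi\in\ker P$ with $|\xi|^2=r_c^2+\sigma$.
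For $z$ near $a$ the matrix $\pm(A-z)$ is positive definite on $\ker P$, and $p'(a)=\pm2\Lambda\neq0$.
So by~\eqref{eq:square}, for small $|\sigma|$ the minimizer is $\xi(\sigma)=X(z)$, where $z$ near $a$ solves $p(z)=r_c^2+\sigma$.
It depends smoothly on $\sigma$.
Since $\pm X'(a)\cdot(A-a)X'(a)=\Lambda$, we get
\[
\varphi(\sigma)=\frac{\sigma^2}{4\Lambda}+O(|\sigma|^3).
\]
By~\eqref{eq:square} with $z=a$ and Proposition~\ref{prop:param},
\begin{equation} \label{eq:corner-gap}
|s|(m-f)=B(x)-\varphi(\min(\sigma,0))\geq\varphi(\sigma-|y|^2)-\varphi(\min(\sigma,0)),
\end{equation}
with equality if $x=\xi(\sigma-|y|^2)+y$.
Where $f>0$ we have $|\dot\sigma|=2|s|f$, and hence
\begin{equation} \label{eq:corner-loss}
w\,dt=\frac{|s|(m-f)}{2s^2mf}\,|d\sigma|.
\end{equation}
We will rescale by $S=\kappa^2\sigma$ and $\eta=\kappa|y|$, where $\kappa$ is of order $\Omega$, and we call $-\frac29\leq S\leq\frac49$ the \emph{window}.
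Fix a small $\epsilon>0$.

\emph{Upper bound.}
Let $\kappa=(1-\epsilon)\Omega/(2m_c)$ and fix a unit vector $e\in\ran P$.
Define the $1$-Lipschitz function $\eta(S)$ to be $0$ to the left of the window, $S+\frac29$ on it, and $\sqrt S$ to the right of it.
Near $\sigma=0$ consider the curve $x=\xi(\sigma-|y|^2)+y$ with $y=\kappa^{-1}\eta(\kappa^2\sigma)e$.
Outside the window it agrees with an optimal path, along which we continue it over all of $J$.
For large $\Omega$ we have $f>0$ on this curve, so we can traverse it with $\dot s=f$, using $u=x\times(\dot x-b+Ax)/|x|^2-h$.

The function $\sigma-|y|^2$ is Lipschitz in $\sigma$, uniformly in $\Omega$.
Therefore $|u|\leq|\dot y|/|s|+C\leq2f\kappa+C$ near $\sigma=0$.
On a sufficiently small fixed neighborhood of $\sigma=0$ this is at most $\Omega$ for large $\Omega$, and elsewhere $u$ is bounded.
So the control is admissible.
By~\eqref{eq:corner-gap}, \eqref{eq:corner-loss} and Lemma~\ref{lemma:model} the loss equals
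\begin{equation} \label{eq:corner-value}
\frac{1+o(1)}{8\Lambda r_c^2m_c^2\kappa^6}\Big(\frac{16}{3645}-\int_{-2/9}^0S^2\,dS\Big)
=\frac{1+o(1)}{10935\,\Lambda r_c^2m_c^2\kappa^6}.
\end{equation}

\emph{Lower bound.}
Now let $\kappa=(1+\epsilon)\Omega/(2m_c)$ and consider an optimal solution. Its loss is $O(\Omega^{-6})$.
By~\eqref{eq:clock} there is a fixed time interval around $\Phi(s_c)$ on which $s$ stays away from $0$.
There $w$ is $C\Omega$-Lipschitz in time, so $(\max w)^2/\Omega=O(\Omega^{-6})$ and $w\to0$ uniformly.
Thus $s$ is strictly increasing on this interval, and the solution crosses the window.

Since $M_{s_c}$ is a single point, $x\to x_c$ and $f\to m_c$ uniformly on the window.
From $|\dot y|\leq\Omega|s|+C$ it follows that $\eta=\kappa|y|$ is a $1$-Lipschitz function of $S$ there, for large $\Omega$.
Moreover $\varphi(\sigma-|y|^2)=(1+o(1))(S-\eta^2)^2/(4\Lambda\kappa^4)$ uniformly.
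By~\eqref{eq:corner-gap}, \eqref{eq:corner-loss} and Lemma~\ref{lemma:model}, the loss on the window is at least~\eqref{eq:corner-value}.
Letting $\epsilon\to0$ in both bounds completes the proof.
\end{proof}

\begin{example}
Take the Bloch equations with $A=\diag(T_2^{-1},T_2^{-1},T_1^{-1})$, $b=(0,0,T_1^{-1})$ and $T_1>\frac32T_2$, and consider heating from the pure states to the maximally mixed state.
Then $r_c=T_2/(2(T_1-T_2))<1$, $m(s_c)=r_c(2T_2^{-1}-T_1^{-1})$ and $\Lambda=r_c^2/(T_2^{-1}-T_1^{-1})$.
Hence
\[
\hat T_\Omega-T_\infty\sim\frac{64}{10935}\Big(\frac2{T_2}-\frac1{T_1}\Big)^4\Big(\frac1{T_2}-\frac1{T_1}\Big)\frac1{\Omega^6}.
\]
\end{example}

\appendix

\section{Technical computations} \label{app}

\subsection{Small rotations}

The following is the commutator construction from the usual proof of the Rashevskii--Chow theorem.

\begin{lemma} \label{lemma:rot}
On a neighborhood of the identity in $\operatorname{SO}(3)$ there is a continuous map $R\mapsto v_R\in L^1([0,1],W)$ such that $\|v_R\|_\infty\leq C\|R-\id\|^{1/2}$ and the time-one flow of $\nu'=v_R\times\nu$ is $R$.
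In particular any $n,n'\in S^2$ are joined by a pulse of duration at most $C|n-n'|^{1/2}$.
\end{lemma}

\begin{proof}
Let $e_1,e_2\in W$ be orthonormal and let $R_i(t)$ be the rotation about $e_i$ by the angle $t$.
With $\tau=|t_3|^{1/2}$ and $\tau'=\operatorname{sign}(t_3)\tau$ consider the map
\[
(t_1,t_2,t_3)\mapsto R_1(t_1)R_2(t_2)\,R_1(\tau')R_2(\tau)R_1(-\tau')R_2(-\tau).
\]
The product of the last four factors is $\id+t_3G(\tau',\tau)$, where $G$ is analytic and $G(0,0)$ generates the rotations about $e_1\times e_2$.
So the map is $C^1$ with invertible differential at $0$.
Invert it locally and realize each of the six factors by a constant control on an interval of length $\frac16$.
The last claim follows by rescaling time, after dividing the arc from $n$ to $n'$ into a bounded number of short pieces.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:track}} \label{app:track}

If $\alpha=0$, we first let the system evolve from the origin with $u=0$ until $|s|=\Omega^{-1/2}$.
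On this arc $x(t)=tb+O(t^2)$, so $|n-\gamma(s)|=O(|s|)$, and by~\eqref{eq:bounds} the loss is $O(\Omega^{-3/2})$.
If $\beta=0$ we do the same backward in time.
Extend $\gamma$ by constants outside $J$.
In all cases it remains to join two states with signed radii $\alpha'<\beta'$ whose directions are within $O(\Omega^{-1/2})$ of $\gamma(\alpha')$ and $\gamma(\beta')$, by H\"older continuity.
On $[\alpha',\beta']$ we have $|s|\geq\Omega^{-1/2}$.

For $n$ close to $\gamma(s)$ we have $f\geq c$, so we may use $s$ as the independent variable.
With $u=fv$ and~\eqref{eq:bounds} the system becomes
\begin{equation} \label{eq:s-system}
\frac{dn}{ds}=v\times n+\frac Yf,\qquad\Big|\frac Yf\Big|\leq C_0\big(1+\Omega^{1/2}|n-\gamma(s)|\big).
\end{equation}
Divide $[\alpha',\beta']$ into intervals $[\alpha_j,\alpha_{j+1}]$ of equal length $\ell\sim\Omega^{-6/5}$.
Let $g_j=\gamma(\alpha_j)$, except that the first and last $g_j$ are the two prescribed directions.
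Put
\[
\Delta_j=\ell+\operatorname{length}\big(\gamma|_{[\alpha_j,\alpha_{j+1}]}\big)+|g_j-\gamma(\alpha_j)|+|g_{j+1}-\gamma(\alpha_{j+1})|.
\]
The formulas for $\gamma$ in the proof of Corollary~\ref{coro:paths} show that the length term is $O(\sqrt\ell)$.
Hence $\Delta_j=O(\Omega^{-1/2})$ and $\sum_j\Delta_j=O(1)$.

We now steer from $g_j$ exactly to $g_{j+1}$.
Let $\Pi=\Pi_{g_{j+1}}$, and let $g$ range over the spherical cap around $g_{j+1}$ on which $|\Pi g|\leq2C_0\Delta_j$.
Let $R$ be the shortest rotation taking $g_j$ to $g$, and solve~\eqref{eq:s-system} from $g_j$ with $v(s)=\ell^{-1}v_R((s-\alpha_j)/\ell)$.
Without the term $Y/f$ the solution would end at $g$, and by Lemma~\ref{lemma:rot} it would stay within $C_1\sqrt{\Delta_j}$ of $\gamma(s)$ for some constant $C_1$.
As long as the true solution stays within $2C_1\sqrt{\Delta_j}$ of $\gamma(s)$, the two differ by at most
\[
C_0\ell\big(1+2C_1\sqrt{\Omega\Delta_j}\big)\leq C_0\Delta_j\big(1+2C_1\sqrt{\Omega\ell}\big)\leq2C_0\Delta_j
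\]
for large $\Omega$.
This is less than $C_1\sqrt{\Delta_j}$, so the estimate holds on the whole interval.

The endpoint $\Psi(g)$ thus depends continuously on $g$ and satisfies $|\Psi(g)-g|\leq2C_0\Delta_j$.
The map $\Pi g\mapsto\Pi(g-\Psi(g))$ therefore sends a closed disk into itself.
By Brouwer's theorem it has a fixed point, at which $\Psi(g)=g_{j+1}$.

The resulting control satisfies $|u|\leq C\sqrt{\Delta_j}/\ell=O(\Omega^{19/20})$, so it lies in $\Omega K$ for large $\Omega$.
By~\eqref{eq:bounds} the values $s\in J$ contribute at most $C\ell\sum_j\Delta_j=O(\Omega^{-6/5})$ to the loss $\int(w/f)\,ds$.
The values $s\notin J$ fill intervals of length $O(1/\Omega)$ on which $w=O(\Omega^{-1/2})$, so they contribute $O(\Omega^{-3/2})$. \qed

\subsection{The model problem at a corner}

\begin{lemma} \label{lemma:model}
Every $1$-Lipschitz function $\eta:[-\frac29,\frac49]\to[0,\infty)$ satisfies
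\[
\int_{-2/9}^{4/9}(S-\eta(S)^2)^2\,dS\geq\frac{16}{3645},
\]
with equality for $\eta(S)=S+\frac29$.
\end{lemma}

\begin{proof}
Put $v=S+\frac29\in[0,\frac23]$ and $g=v^2-S=(v-\frac13)(v-\frac23)$.
Then $(\eta^2-S)^2\geq g^2+2g(\eta^2-v^2)$ and $\int g^2\,dv=\frac{16}{3645}$.
The function $G=\frac14v(v-\frac23)^2$ is non-negative, vanishes at both ends, and satisfies $g=G'+G/v$.
Integrating by parts and using $\eta\eta'\leq\eta$ we obtain
\[
\int g\,(\eta^2-v^2)\,dv=\int\frac Gv\,(\eta^2-2v\eta\eta'+v^2)\,dv\geq\int\frac Gv\,(\eta-v)^2\,dv\geq0. \qedhere
\]
\end{proof}

\end{document}
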